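# The Optimal Trade-Off between Time and Regret for Distributed Constraint Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Distributed Constraint Optimization Problem (DCOP) with domain size $d$ and a pseudo-tree of width $w$ can be solved exactly in time about $d^{w}$. Sampling algorithms such as DUCT accept some regret in order to run faster. This paper determines how much time any algorithm can save in this way, assuming that satisfiability of polynomial-size formulas needs time $2^{(1-o(1))n}$. For constraints of arity $r$ and normalized regret $\epsilon\in(0,1)$, the optimal exponent of $d$ is $((1-\epsilon)^{1/(r-1)}+o(1))\,w$. For binary constraints over a large fixed domain, it is $(1-\epsilon-O(\epsilon^2))\,w$. For weighted graph coloring with any number of colors, no approximation scheme improves on the base of the exact running time.

## 1 Introduction

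Complete algorithms for Distributed Constraint Optimization, such as ADOPT (Modi et al. 2005) and DPOP (Petcu and Faltings 2005), arrange the agents in a pseudo-tree and take time exponential in its depth or width. DUCT (Ottens, Dimitrakakis, and Faltings 2012) normalizes the costs and samples the same search space, aiming at a solution within $\epsilon$ of the optimum. Its analysis assumes a bound on the number of bad solutions and leaves a gap between upper and lower bounds. Behind that analysis lies a basic question: on a given pseudo-tree, how much time does a regret of $\epsilon$ save?

This paper answers the question with no assumption on the distribution of good solutions. The lower bounds cover all algorithms, including randomized and centralized ones. They rest on Formula-SETH (Assumption 1), a hypothesis about *exact* satisfiability.

- For every arity $r$ and every $\epsilon\in(0,1)$, the optimal time is $d^{((1-\epsilon)^{1/(r-1)}+o(1))w}$, where $d$ is part of the input and $o(1)$ vanishes as $w$ grows (Theorem 2). For binary constraints, the best regret that can be guaranteed in time $T\le d^w$ is therefore asymptotically
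$$1-\frac{\log T}{w\log d}.$$
- For binary constraints over a large *fixed* domain, the same trade-off holds up to a term of order $\epsilon^2$ (Theorem 3).
- For weighted $q$-coloring, including Max-Cut, approximation schemes need the same base $q$ as DPOP (Theorem 4).

The upper bound is simple, and is a weighted version of the edge removal used for $p$-optimality (Okimoto et al. 2011). The contribution is the proof that in the worst case nothing does better.

To the best of our knowledge, matching bounds were not known for any fixed $\epsilon>0$. Tight bounds in terms of width or depth concern exact optimization (Lokshtanov, Marx, and Saurabh 2018; Hegerfeld and Kratsch 2022; Esmer et al. 2024; Greilhuber et al. 2026). Inapproximability results for large domains, such as (Dinur and Manurangsi 2018), do not determine the exponent. Distributed PCPs (Abboud, Rubinstein, and Williams 2017; Karthik, Laekhanukit, and Manurangsi 2019) give tight exponents, but read as DCOPs their instances force a regret of only about $1/w$.

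The proofs treat a pseudo-tree as an interactive proof, with OR nodes as messages and AND nodes as coins. They use several known ideas:

- Leaves that record a transcript come from distributed PCPs.
- Running a protocol on every subset of the rounds is due to Arnon, Chiesa, and Yogev (2022).
- Lemma 2 is a version of the protocol of Goldreich and Rothblum (2018), and Lemma 3 is a version of the test of Ames et al. (2017).
- Interactive oracle proofs of nearly the witness length are due to Ron-Zewi and Rothblum (2020). Their protocol offers another route to Theorem 4, but does not give the dependence on $\epsilon$ in Theorems 2 and 3.

Section 2 defines the problem and Section 3 gives the algorithm. The lower bounds are proved in Section 4 and applied to graph coloring in Section 5. Section 6 concludes.

## 2 Distributed Constraint Optimization

**Definition 1.** *A DCOP consists of variables with domains of size at most $d$, each owned by one agent, and constraints $f_i$. Each constraint is a table of nonnegative rationals that depends on at most $r$ variables. The cost of an assignment is $f(\mathbf x)=\sum_i f_i(\mathbf x)$, and its* regret *is $f(\mathbf x)-f^*$, where $f^*=\min f$. The* weight *of $f_i$ is $\max f_i$. The DCOP is* normalized *if the weights sum to at most 1.*

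**Definition 2.** *A* pseudo-tree *is a rooted tree on the variables such that the variables of each constraint lie on one path from the root. The* separator *of $v$ consists of the ancestors of $v$ that share a constraint with $v$ or with a descendant of $v$. The* width *$w$ is the largest size of a separator. The* depth *$h\ge w$ is the largest number of ancestors of a variable.*

All DCOPs are normalized and come with a pseudo-tree. Zero constraints can be added if tree edges are required to belong to the constraint graph.

Let $L$ be the number of variables and constraints plus the bit length of the longest table entry. An algorithm *achieves regret* $\epsilon$ if its output has regret at most $\epsilon$ with probability at least $2/3$. Time is summed over all agents, so it exceeds parallel time by a factor of at most $L$.

## 3 Thinning the Pseudo-Tree

Call the variables of a constraint other than its lowest one its *upper* variables. The following algorithm drops constraints until every separator has at most $p$ members.

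**Algorithm 1: Thinning with parameter $p$**

1. From the root down, each variable takes a color in $\{1,\dots,w+1\}$ that is not used in its separator.
2. Let $P$ be the set of all colors. A constraint is *kept* as long as all its upper variables have colors in $P$.
3. While $|P|>p$, remove from $P$ the color whose removal drops the least weight. The root finds this color from $|P|$ sums collected up the tree.
4. Run DPOP on the kept constraints, using the same tree.

**Theorem 1.** *Let the width be at most $w$ and let $r-1\le p\le w+1$. Algorithm 1 takes time $d^{p+1}L^{O(1)}$ and has regret at most $1-\binom{p}{r-1}\big/\binom{w+1}{r-1}$.*

*Proof.* If $u$ and $u'$ lie in one separator and $u$ is above $u'$, then $u$ is in the separator of $u'$. The colors within a separator are therefore distinct. After Step 3, each new separator is a subset of the old one and consists of upper variables of kept constraints. It thus has at most $p$ members, which gives the running time.

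When $|P|=k$, some color occurs among the upper variables of at most a fraction $(r-1)/k$ of the kept weight. The fraction kept at the end is at least
$$\prod_{k=p+1}^{w+1}\frac{k-r+1}{k}=\binom{p}{r-1}\Big/\binom{w+1}{r-1}.$$
The output minimizes the sum of the kept constraints, so its regret is at most the dropped weight. □

## 4 Theoretical Analysis

Consider Boolean formulas with $n$ variables and size at most $n^c$. Let $\sigma_c$ be the infimum of all $\sigma$ such that their satisfiability can be decided in randomized time $O(2^{\sigma n})$ with bounded error.

**Assumption 1** (Formula-SETH)**.** $\sup_c\sigma_c=1$.

Hypotheses of this kind were proposed by Abboud et al. (2016). The recent refutations of ETH and fixed-width SETH concern clauses of bounded width (see MIT Hardness Group 2026). We know of no extension to polynomially many clauses of unbounded width, and hardness of that special case already implies Assumption 1. The reductions below are unconditional.

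### Pseudo-Trees as Games

A *game* has a constant number of rounds. In each round a prover writes one or more symbols from a set of size $d$, after which a public coin is drawn from a finite set. The number of symbols and the coin set may depend on earlier coins, but not on the symbols.

Each complete sequence of coins determines constraints on the symbols, of total weight at most 1. The *cost* of the game is the least expected sum of these constraints over all strategies. Its *length* is the largest number of symbols written in one play.

**Lemma 1.** *(a) A game of length $m$ unfolds into a normalized DCOP of depth less than $m$, whose optimum $f^*$ is the cost of the game.*

*(b) Suppose that $d$ is constant, $m=O(n)$, and coins and constraints can be generated in time $n^{O(1)}$. Then such a DCOP can be approximated in randomized time $n^{O(1)}$: cost zero gives $f^*=0$, and with probability $1-o(1)$ the value $f^*$ is within $o(1)$ of the cost.*

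*Proof.* (a) For each round and each history of earlier coins, create a path with one variable per symbol. Attach it below the path of the preceding history. Multiply the constraints of each coin sequence by its probability. Assignments are then exactly the deterministic strategies.

(b) After each coin history, keep only $n^2$ independent samples of the next coin. This preserves cost zero. Fix a history of coins and symbols, and consider the optimal continuation cost in the original game as a function of the next coin. By Hoeffding's inequality, its sample mean is within $n^{-1/4}$ of its expectation, except with probability $2\exp(-2n^{3/2})$. A union bound over the $2^{O(n)}$ histories and backward induction complete the proof. □

### Checking a Formula

The next lemma reduces the evaluation of a formula to that of one linear map. Throughout, linear maps on bit strings are linear over $\mathbb F_2$, and $F$ is the field with $2^{\lceil\log_2 n\rceil}$ elements.

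**Lemma 2.** *For all $c$ and $\gamma\in(0,1)$ there is $R=R(c,\gamma)$ such that, for large $n$, every formula $\varphi$ of size at most $n^c$ has the following protocol. In each of $R$ rounds the prover sends at most $n^\gamma$ bits, and then a uniform coin is drawn from $F$.*

*The coins determine, in polynomial time, a linear map $\lambda$ from inputs of $\varphi$ to $F$. They also determine a system of quadratic equations over $\mathbb F_2$ in the bits of the messages and of an element $v\in F$. The messages* pass with $v$ *if these equations hold. For every input $x$:*

- *if $\varphi(x)=1$, some prover always passes with $\lambda(x)$;*
- *if $\varphi(x)=0$, every prover passes with $\lambda(x)$ with probability $O(n^{\gamma-1})$.*

*Proof.* By formula balancing and the theorem of Barrington (1989), we can compute $n^{O(c)}$ permutation matrices of size $5\times5$, each depending on one bit of $x$. Their product is a fixed matrix $\Pi\ne I$ if $\varphi(x)=1$, and is $I$ otherwise. Their entries are affine in $x$.

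Choose an ordered set $\Omega\subset F$ of size $k=\lceil n^{\gamma/3}\rceil$. Pad with identity matrices and index the sequence lexicographically by $\Omega^\ell$, where $\ell$ depends only on $c$ and $\gamma$. For $u\in\Omega^i$, let $Z_u$ be the product of the matrices whose index starts with $u$. Thus $Z_u=\prod_{a\in\Omega}Z_{ua}$.

An *$i$-claim* asserts a value for $\sum_{u\in\Omega^i}\langle\Lambda_u,Z_u\rangle$, where the inner product is entrywise. The matrices $\Lambda_u$ depend only on the coins, and given the coins the asserted value is affine in the messages. An entry in which $\Pi$ and $I$ differ gives a 0-claim that is true exactly when $\varphi(x)=1$.

We turn an $i$-claim into an $(i+1)$-claim as follows. Extend $u\mapsto\Lambda_u$ and $u\mapsto Z_{ua}$ to polynomials $\hat\Lambda$ and $\hat Z_a$ on $F^i$, of degree less than $k$ in each variable. The claim concerns the sum over $\Omega^i$ of
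$$G(\xi)=\Big\langle\hat\Lambda(\xi),\prod_{a\in\Omega}\hat Z_a(\xi)\Big\rangle,$$
which has degree less than $k^2$ in each variable.

Run the sum-check protocol (Lund et al. 1992). In $i$ rounds, each with $k^2$ field elements and an affine check, it replaces the claim by a claimed value of $G(\xi)$, where $\xi$ consists of the coins. A false claim passes the checks and becomes true with probability at most $ik^2/|F|$.

The prover next sends matrices $V_a$, said to equal $\hat Z_a(\xi)$, together with their partial products. Quadratic equations check these products and the claimed value of $G(\xi)$. A coin $\tau$ is drawn, and the entries of matrices $\Theta_a$ are set to $1,\tau,\dots,\tau^{25k-1}$. The new claim is
$$\sum_a\langle\Theta_a,\hat Z_a(\xi)\rangle=\sum_a\langle\Theta_a,V_a\rangle .$$
By Lagrange interpolation this is an $(i+1)$-claim. If the value of $G(\xi)$ was false and the checks hold, then some $V_a$ is wrong. In that case the new claim is true with probability at most $25k/|F|$.

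The left side of the final $\ell$-claim is $\lambda(x)$ plus a constant. Writing $v$ for $\lambda(x)$ gives the last equation. There are $\ell(\ell+1)/2$ rounds, each with $O(k^2\log n)$ bits. □

### Large Domains

**Definition 3.** *Let $e_r(w,\epsilon)$ be the infimum of all $t\ge r$ such that regret $\epsilon$ can be achieved in time $d^{\,t}L^{O(1)}$ on all DCOPs of arity at most $r$ and width at most $w$. Constants may depend on $r$, $w$ and $\epsilon$.*

The condition $t\ge r$ allows the tables to be read.

**Theorem 2.** *For every $c$ there is $R$ such that, for all $r\ge2$, $w\ge r-1$ and $\epsilon\in(0,1)$,*
$$\sigma_c\,(\alpha w-R)\;\le\; e_r(w,\epsilon)\;\le\;\alpha w+r+1,\qquad \alpha=(1-\epsilon)^{1/(r-1)}.$$
*The lower bound holds even for pseudo-trees of depth $w$. Under Assumption 1,*
$$\lim_{w\to\infty}\frac{e_r(w,\epsilon)}{w}=(1-\epsilon)^{1/(r-1)} .$$

Theorem 1 shows that an algorithm may concentrate on any $\alpha$ fraction of the levels. We therefore make *every* set of $\lceil\alpha w\rceil$ levels contain both a complete assignment and a complete proof that it is satisfying.

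*Proof.* For the upper bound, use Theorem 1 with $p=\min\{w+1,\lceil\alpha(w+1)\rceil+r-2\}$. The kept fraction is either 1 or at least $((p-r+2)/(w+1))^{r-1}\ge1-\epsilon$.

For the lower bound, let $R=R(c,1/2)$ and $s=\lceil\alpha w\rceil-R$. We may assume $s\ge1$. Let $\varphi$ have $n$ variables and size at most $n^c$.

*Shares.* Read an input $x$, padded with zeros, as a polynomial of degree less than $s$ over the field with $2^{\lceil n/s\rceil}$ elements. Its *shares* $y_1,\dots,y_w$ are its values at $w$ distinct points. For every set $S$ of $s$ indices, interpolation gives linear maps $D_{S,j}$ with $x=\sum_{j\in S}D_{S,j}(y_j)$.

*The game.* For each $U\subseteq\{1,\dots,w\}$ of size $s+R$, let $S(U)$ be its first $s$ elements and $T(U)$ its last $R$. One copy of the protocol of Lemma 2 is run for each $U$, using the rounds in $T(U)$ and their coins. Let $\lambda_U$ be its linear map.

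In round $j\le w$ the prover writes a single symbol. It contains a share $y_j$ and one message for each copy with $j\in T(U)$. A coin is then drawn from $F$.

In round $w+1$ the prover writes one more symbol, the *record*. For each $U$, it contains $R$ messages and elements $v_{U,j}\in F$ for $j\in S(U)$. The record is *valid* if, for every $U$, its messages pass with $\sum_j v_{U,j}$. It *matches* round $j$ if:

- $v_{U,j}=\lambda_U(D_{S(U),j}(y_j))$ for all $U$ with $j\in S(U)$;
- for all $U$ with $j\in T(U)$, the corresponding recorded message is the one written in round $j$.

For every set $J$ of $r-1$ rounds among the first $w$, there is one constraint on their symbols and the record. It costs zero if the record is valid and matches all rounds in $J$, and $1/\binom{w}{r-1}$ otherwise.

The number of copies is constant, so all symbols fit in a domain of size $d=2^{n/s+o(n)}$. There are at most $(2n)^w$ coin sequences. Lemma 1(a) gives a DCOP of depth $w$ with $L=n^{O(1)}$, which can be built in time $d^rn^{O(1)}$.

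*Satisfiable case.* The prover writes the shares of a satisfying input, plays every copy honestly, and writes the true record. Hence $f^*=0$.

*Unsatisfiable case.* Fix a strategy and a set $U$, and condition on the coins outside $T(U)$. The string
$$x_U=\sum_{j\in S(U)}D_{S(U),j}(y_j)$$
is then fixed, because $S(U)$ precedes $T(U)$. Since $\varphi(x_U)=0$, the messages written for copy $U$ pass with $\lambda_U(x_U)$ with probability $o(1)$. With probability $1-o(1)$, this happens for no $U$.

In that event a valid record matches at most $s+R-1$ rounds, since any $s+R$ matched rounds would form a passing copy. As $s+R-1<\alpha w$, for large $n$ we get
$$f^*\ge(1-o(1))\Big(1-\Big(\frac{s+R-1}{w}\Big)^{r-1}\Big)>\epsilon .$$

An assignment of regret at most $\epsilon$ thus has cost at most $\epsilon$ exactly when $\varphi$ is satisfiable. An algorithm with exponent $t\ge r$ decides satisfiability in time $2^{tn/s+o(n)}$, so $t\ge\sigma_c s$. The limit follows by letting first $w$ and then $c$ grow. □

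The same exponent governs the approximation ratio $1-\epsilon$ when nonnegative rewards are maximized. The lower bound transfers because satisfiable formulas give $f^*=0$. For the upper bound, try every color set $P$ of size $p$: a random one keeps each constraint with probability at least $1-\epsilon$.

### Fixed Domains

When $d$ is constant, a share or a transcript no longer fits in one variable. Two further tools are needed.

The first is a *row test*. Let $C$ be a binary linear code of dimension $K$, length $M$ and relative distance at least $\delta$. Cut a string $x$ into $K$ equally long pieces $x^1,\dots,x^K$, padding with zeros. Applying $C$ in each coordinate gives $M$ *rows*, denoted $C(x)$. For arbitrary rows $Y=(Y_1,\dots,Y_M)$, let $\mathrm{dec}(Y)$ be the string whose rows differ from $Y$ in fewer than $\delta M/2$ places, or zero if there is none. Padding is discarded after decoding.

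Write a linear map as $\lambda(x)=\sum_a\lambda_a(x^a)$. Draw a uniform linear map $H$ from rows to $\kappa$ bits, and put $\mu=(\lambda_1,\dots,\lambda_K,H)$. The prover's *answer* claims the values of $\mu$ on the $K$ pieces. It implies a claimed value of $\lambda$ and, through $C$, a claimed value of $\mu$ on every row. A row is *consistent* if its true value equals the claimed one. For $Y=C(x)$, the honest answer makes all rows consistent.

**Lemma 3.** *Let $Y$ and $\lambda$ be fixed before $H$ is drawn. Except with probability $2^{M-\kappa}$, every answer that claims a value other than $\lambda(\mathrm{dec}(Y))$ leaves at least $\delta M/2$ rows inconsistent.*

*Proof.* Call a set of row indices *bad* if $Y$ agrees with no $C(x)$ on that set. A bad set has a subset over which every codeword sums to zero but the rows of $Y$ do not. Fix one such nonzero sum for each bad set. Except with probability $2^{M-\kappa}$, the map $H$ sends none of them to zero.

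The claimed values sum to zero over each such subset, so the set of consistent rows is not bad. Hence $Y$ agrees with some $C(x)$ on that set. Suppose that fewer than $\delta M/2$ rows are inconsistent. Then $x=\mathrm{dec}(Y)$. The claimed values and the true values of $\mu$ on $C(x)$ are codewords in each coordinate, and they differ in fewer than $\delta M$ places. They are therefore equal, and the answer is true for $x$. □

The second tool checks long messages with binary constraints. A *block* is a bit string of known length at most $n^2$. A *test* is a system of quadratic equations over $\mathbb F_2$ in the bits of some blocks. Bits are packed into symbols, $\lfloor\log_2d\rfloor$ at a time, and every symbol is read as some bit string.

We use the assignment tester of Dinur (2007). In polynomial time it turns a circuit into a 3-CNF over the inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\beta\in(0,1]$ from all accepted inputs, every extension violates at least a fraction $g_0\beta$ of the clauses. Here $g_0>0$ is absolute.

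**Lemma 4.** *There are absolute constants $A\ge1$ and $g>0$ and, for large $n$, maps $\mathrm{Enc}$ and $\mathrm{Dec}$ with $\mathrm{Dec}(\mathrm{Enc}(u))=u$ and $|\mathrm{Enc}(u)|\le A|u|$ for all blocks $u$, with the following property.*

*Let $d\ge3$ be constant. Suppose that five strings have been written and a test on five blocks is given. There is a continuation of the game with a constant number of rounds, $o(n)$ symbols and binary constraints, which can be generated in polynomial time. Its cost is zero if the strings encode blocks that pass the test, and at least $g$ if their decodings fail it.*

*Proof.* Fix explicit binary linear codes of every dimension, with rate and relative distance at least an absolute $\delta>0$ (Justesen 1972). Let $\gamma$ be a small absolute constant, and let $C$ be the code of dimension $K=\lceil n^\gamma\rceil$. Call a block *short* if it has at most $n^{3\gamma}$ bits.

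A short block is encoded by the code of its own dimension, and decoded by taking a nearest codeword. A long block is encoded by recursively encoding its $M$ rows. It is decoded by decoding the rows and applying $\mathrm{dec}$. The recursion has depth at most $\lceil2/\gamma\rceil$, and each level multiplies the length by at most $2/\delta$. This gives $A$. From now on, the value of a block means the decoding of the written string.

*Shortening a test.* Consider a test on a constant number of blocks. A test on $\nu$ bits has $O(\nu^2)$ linearly independent equations, so it is a formula of size $O(\nu^6)\le n^{13}$. Run Lemma 2 on this formula with parameter $\gamma$.

The resulting $\lambda$ is a sum of linear maps, one per block. For each long block, run the row test with $\kappa=2M$, and then select one of its rows uniformly. All new messages have $O(n^{2\gamma}\log n)$ bits and are written as encoded short blocks.

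The new test reads the old short blocks, the new messages and the selected rows. It requires that the selected rows are consistent and that the messages pass with $v$. Here $v$ is the sum of the claimed values on long blocks and the true values on short blocks. Honest play preserves passing.

Suppose the old test fails. With probability $1-o(1)$, the messages do not pass with the true value of $\lambda$. The new test can then pass only if some claimed value is false. By Lemma 3, the new test therefore fails with probability at least $\delta/2-o(1)\ge\delta/3$.

*The last round.* After at most $\lceil2/\gamma\rceil$ such steps, the test reads only short blocks. Their number $k$ is bounded by an absolute constant. Repeat their written strings until the lengths are within a factor of two of each other. A circuit of size $n^{O(\gamma)}$ checks that its input consists of repeated encodings of blocks that pass the test. If the decodings fail, the input is at relative distance at least $\delta/(4k)$ from all accepted inputs.

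Apply the assignment tester, with $\gamma$ small enough that its output has size $o(n)$. The prover writes the auxiliary bits and, for each clause, a symbol naming one of its literals. Each literal of each clause gets a binary constraint, which is violated if the literal is named and false. Give these constraints equal weights summing to 1. The lemma holds with
$$g=(\delta/3)^{\lceil2/\gamma\rceil}\,\frac{g_0\delta}{12k}.\qquad\square$$

**Theorem 3.** *There is an absolute constant $\Gamma$ such that, for every rational $\epsilon\in(0,1/\Gamma)$, every sufficiently large fixed $d\ge d_0(\epsilon)$ and every $c$, the following holds. A formula with $n$ variables and size at most $n^c$ can be mapped in randomized polynomial time to a binary DCOP with domain size $d$ and depth*
$$h\le\frac{n}{(1-\epsilon-\Gamma\epsilon^2)\log_2d}.$$
*Satisfiable formulas give $f^*=0$, and unsatisfiable ones give $f^*>\epsilon$ with probability $1-o(1)$.*

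*Under Assumption 1, regret $\epsilon$ therefore cannot be achieved in time $d^{\theta h}L^{O(1)}$ for any $\theta<1-\epsilon-\Gamma\epsilon^2$.*

For comparison, Algorithm 1 achieves it in time $d^{(1-\epsilon)w+3}L^{O(1)}$, and $w\le h$.

*Proof.* Put
$$\eta=\epsilon^2,\qquad W=4\epsilon/g,\qquad \Delta=\epsilon+(4/g+2)\epsilon^2 .$$
By the Gilbert–Varshamov bound, there is $\delta>0$ such that binary linear codes of rate at least $1-\eta$ and relative distance at least $\delta$ exist in all large lengths. Choose $t$ and $Q$ with $(1-\delta/2)^t\le\eta$ and $\exp(-2\eta^2Q)\le\eta$. Fix such a code $C$, of length $M\ge2AtQ/\eta$ and dimension $K$.

Let $b=\lfloor(\log_2d)/M\rfloor$, and take $d_0$ large enough that $b\ge6A/\eta$. Then $Mb\ge(1-\eta)\log_2d$.

Rows have $n'=\lceil n/K\rceil$ bits. Put $m=\lceil n'/((1-\Delta-\eta)b)\rceil$. The reduction draws a uniform linear map $E$ from rows to $(\mathbb F_2^b)^m$. The images of any two distinct rows agree in at most $(1-\Delta)m$ positions, except with probability
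$$2^{n'}\,2^m\,2^{-b(1-\Delta)m}\le2^{-m}.$$
Assume that $E$ has this property.

*The game.* Let $R=R(c,1/2)$. The steps below show what an honest prover writes for a satisfying input $x$ with rows $Y=C(x)$. All blocks are written through $\mathrm{Enc}$.

1. The prover writes $m$ *data symbols* $y_i=(E(Y_j)_i)_{j\le M}$.
2. A uniform linear map $H'$ from rows to $3m$ bits is drawn. The prover writes the block $B_1=(H'(Y_j))_{j\le M}$.
3. During $2R$ rounds, one copy of Lemma 2 is run on each set $U$ of $R$ rounds. The messages of round $k$ form a block $T_k$.
4. The row test is run for $\lambda=(\lambda_U)_U$ with $\kappa=\lceil\sqrt n\,\rceil$. The prover writes a block $B_2$ containing the answer and a copy of every $T_k$.
5. Then $t$ independent uniform row indices are drawn. The prover writes these rows as a block $B_3$.
6. Next, $Q$ independent uniform positions in $\{1,\dots,m\}$ are drawn. The prover writes a block $B_4$ containing $E(u)_i$ for the rows $u$ in $B_3$ and these positions $i$. Its encoding fits in one symbol, since $AtQb\le Mb$.
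7. A uniform $k\le2R$ is drawn, and Lemma 4 is applied to $B_1,\dots,B_4,T_k$.

The test in Step 7 requires that:

- (a) the copy of $T_k$ in $B_2$ is correct;
- (b) for each $U$, the messages in $B_2$ pass with the claimed value of $\lambda_U$;
- (c) the rows in $B_3$ are consistent and have the hashes listed in $B_1$;
- (d) $B_4$ is correct for $B_3$.

The constraints from Lemma 4 are multiplied by $W$. Each of the $Q$ selected positions $i$ adds a *data constraint* of weight $(1-W)/Q$ between $y_i$ and the symbol holding $B_4$. It is violated if the two disagree on a selected row at position $i$. The honest prover has cost zero.

*Length.* Apart from the data, only $B_1$ and $B_3$ have linear size. Since $n'\le mb$, the length is at most
$$m+\frac{A(3mM+tn')}{Mb}+o(n)\le(1+\eta)m+o(n).$$
As $Kb\ge(1-\eta)^2\log_2d$, this is at most $n/((1-\Delta-5\eta)\log_2d)$ for large $n$. The stated depth follows for $\Gamma\ge4/g+7$.

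*Unsatisfiable case.* Fix a strategy. Let $\mathcal L_j$ be the set of rows $u$ such that $E(u)_i$ equals the $j$-th entry of $y_i$ at more than $(1-\Delta)m$ positions. Distinct members have distinct agreement sets, so $|\mathcal L_j|\le2^m$. Hence $H'$ is injective on every $\mathcal L_j$, except with probability $M2^{-m}$.

Define $Y_j$ to be the member of $\mathcal L_j$ with the hash listed in $B_1$, or zero if there is none. Then $x=\mathrm{dec}(Y)$ is fixed before Step 3. With probability $1-o(1)$, no copy $U$ in Step 3 passes with $\lambda_U(x)$, and the conclusion of Lemma 3 holds. Condition on such a history through Step 4.

If $B_2$ miscopies at least $R$ of the blocks $T_k$, or if (b) fails, then the test fails with probability at least $1/2$. The expected cost is then at least $Wg/2$.

Otherwise some copy $U$ is recorded faithfully and passes with its claimed value, which must be false. By Lemma 3, with probability at least $1-\eta$, Step 5 selects an index $j$ for which $Y_j$ is inconsistent. Let $u$ be the row written for $j$.

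If (c) holds, then $u\ne Y_j$ and $u$ has the listed hash, so $u\notin\mathcal L_j$. Thus $E(u)$ disagrees with the data in at least $\Delta m$ positions. With probability at least $1-\eta$, at least $(\Delta-\eta)Q$ of the positions drawn in Step 6 are among them. If (d) also holds, their data constraints are violated. If (c) or (d) fails, Step 7 costs at least $Wg$.

The cost of the game is therefore at least
$$(1-2\eta-o(1))\,\min\{Wg/2,\;(1-W)(\Delta-\eta)\}.$$
The first term of the minimum is $2\epsilon$, and the second is $\epsilon+\epsilon^2-O(\epsilon^3)$. For large enough $\Gamma$ and $n$, the cost is at least $\epsilon+\epsilon^2/2$. Lemma 1(b) now gives the reduction.

Finally, an algorithm with exponent $\theta$ would give $\sigma_c\le\theta/(1-\epsilon-\Gamma\epsilon^2)$ for every $c$. □

## 5 Graph Coloring

Minimum-conflict graph coloring is one of the two benchmarks on which DUCT was evaluated. In its weighted form, the cost is the weight of the monochromatic edges divided by the total weight. For two colors this is Max-Cut.

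**Theorem 4.** *Under Assumption 1, for every $q\ge2$ and $\theta<1$ there is $\epsilon>0$ such that regret $\epsilon$ for weighted $q$-coloring cannot be achieved in time $q^{\theta h}L^{O(1)}$.*

*Proof.* Choose a small rational $\epsilon_0$ with $\theta<1-\epsilon_0-\Gamma\epsilon_0^2$, and apply Theorem 3 with $d=q^k\ge d_0(\epsilon_0)$. Replace each variable by $k$ vertices. Each constraint is then a multiple of a $0/1$ function of $2k$ colors.

Add $q$ *palette* vertices, and suppose for now that they have colors $1,\dots,q$. We realize each such function, up to an additive constant, as the least conflict weight of a bounded gadget. Square brackets denote indicators.

For each tuple $\tau$ on which the function vanishes, add a vertex $z$ with cost
$$[z\ne1]+\sum_i[z=1\wedge x_i\ne\tau_i].$$
The minimum over $z$ is $1-[x=\tau]$, so the sum over $\tau$ is the function plus a constant. Unary costs are realized by edges to the palette. It remains to realize $[x=a\wedge y=b]$ for two vertices $x,y$.

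For $q=2$, this equals $([x=a]+[y=b]+J-1)/2$, where $J=[x=y]$ if $a=b$ and $J=[x\ne y]$ otherwise. These two terms are realized by an edge and by a path of length two, respectively.

For $q\ge3$, join $x$ to $y$ by a path of unit edges whose inner vertices have the following lists of allowed colors:

- if $a\ne b$, the lists $\{a,c\},\{c,b\}$, with $c\notin\{a,b\}$;
- if $a=b$, the lists $\{a,c\},\{c,c'\},\{c',a\}$, with $a,c,c'$ distinct.

The path needs exactly one conflict if $x=a$ and $y=b$, and none otherwise. Edges of weight 2 to the forbidden palette colors enforce the lists, because moving a vertex into its list creates at most two path conflicts.

Scale each gadget by the weight of its constraint. Join every two palette vertices by an edge of constant weight exceeding that of all gadgets together. Optimal colorings then give the palette distinct colors, so the optimum is $f^*$ plus a known constant.

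The total weight is at most a constant $\Lambda$ depending only on $q$ and $k$. Regret $\epsilon_0/\Lambda$ therefore distinguishes $f^*=0$ from $f^*>\epsilon_0$.

Place the palette at the top of the pseudo-tree, and each gadget below the lower of its two variables. The depth is $kh+O(1)$, where $h$ is the depth in Theorem 3. The supposed algorithm would thus decide those instances in time $d^{\theta h}L^{O(1)}$, contradicting Assumption 1. □

## 6 Conclusions

Under Formula-SETH, we determined the asymptotically optimal trade-off between time and regret on pseudo-trees, for every arity and every regret level. For binary constraints, worst-case regret falls only linearly in the logarithm of the running time. Dropping constraints and running DPOP attains this rate, and no sampling rule, confidence bound or local search can improve on it. Any stronger guarantee for an algorithm like DUCT must therefore use properties of the instance beyond its width and depth.

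Two questions remain open. For fixed domains, the bounds match only to first order in $\epsilon$, and the optimal exponent for large regret is unknown. It is also unknown whether Assumption 1 can be replaced by the weaker hypothesis that the exponent of DPOP is optimal for exact solutions.

## References

Abboud, A.; Hansen, T. D.; Vassilevska Williams, V.; and Williams, R. 2016. Simulating branching programs with edit distance and friends. In *STOC*.

Abboud, A.; Rubinstein, A.; and Williams, R. 2017. Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

Ames, S.; Hazay, C.; Ishai, Y.; and Venkitasubramaniam, M. 2017. Ligero: Lightweight sublinear arguments without a trusted setup. In *CCS*.

Arnon, G.; Chiesa, A.; and Yogev, E. 2022. Hardness of approximation for stochastic problems via interactive oracle proofs. In *CCC*.

Barrington, D. A. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38(1).

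Dinur, I. 2007. The PCP theorem by gap amplification. *JACM* 54(3).

Dinur, I., and Manurangsi, P. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

Esmer, B. C.; Focke, J.; Marx, D.; and Rzążewski, P. 2024. Fundamental problems on bounded-treewidth graphs: The real source of hardness. arXiv:2402.07331.

Goldreich, O., and Rothblum, G. N. 2018. Constant-round interactive proof systems for AC⁰[2] and NC¹. ECCC report.

Greilhuber, J.; Marx, D.; Osipov, G.; Piecyk, M.; Rzążewski, P.; and Živný, S. 2026. Tight algorithms for conservative finite-valued CSPs parameterized by treewidth. arXiv:2611.16729.

Hegerfeld, F., and Kratsch, S. 2022. Towards exact structural thresholds for parameterized complexity. In *IPEC*.

Justesen, J. 1972. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory* 18(5).

Karthik C. S.; Laekhanukit, B.; and Manurangsi, P. 2019. On the parameterized complexity of approximating dominating set. *JACM* 66(5).

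Lokshtanov, D.; Marx, D.; and Saurabh, S. 2018. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms* 14(2).

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *JACM* 39(4).

MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Modi, P. J.; Shen, W.-M.; Tambe, M.; and Yokoo, M. 2005. ADOPT: Asynchronous distributed constraint optimization with quality guarantees. *Artificial Intelligence* 161.

Okimoto, T.; Joe, Y.; Iwasaki, A.; and Yokoo, M. 2011. Pseudo-tree-based algorithm for approximate distributed constraint optimization with quality bounds. In *AAMAS*.

Ottens, B.; Dimitrakakis, C.; and Faltings, B. 2012. DUCT: An upper confidence bound approach to distributed constraint optimization problems. In *AAAI*.

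Petcu, A., and Faltings, B. 2005. A scalable method for multiagent constraint optimization. In *IJCAI*.

Ron-Zewi, N., and Rothblum, R. D. 2020. Local proofs approaching the witness length. In *FOCS*.
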